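\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\relb}{\mathbf{B}}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sq}{\sqsubseteq}

\title{Bounding the Flow:\\
A Dichotomy for Passes in Quantified Constraint Proofs\\
over Finite Structures with Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen's proof system for the quantified constraint satisfaction problem
(QCSP) lets constraints flow up and down the tree of a sentence that need
not be prenex. We ask when the number of passes over the tree can be
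bounded independently of the sentence, and we answer this for every finite
structure with constants. If the polymorphisms of the structure generate a
congruence join semidistributive variety, then every judgement derivable
in width $\ell$ is subsumed by one whose derivation has width and number
of passes bounded in terms of $\ell$ and the structure alone. Over every
other such structure there are, for all $k$ and $r$, sentences with
$O(k^2r)$ atoms that can be refuted in constant width with $r+1$ passes,
but not in width $k$ with $r$ passes.
\end{abstract}

\section{Introduction}

\paragraph{\bf Background.}
The \emph{quantified constraint satisfaction problem (QCSP)} asks whether
a sentence built from atoms, $\wedge$, $\exists$ and $\forall$ holds on a
structure. Chen~\cite{Chen} gave a proof system for it that generalizes
Q-resolution and works directly on the tree of the sentence. Constraints
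are derived at the nodes of the tree, and flow rules carry them from child
to parent and from parent to child. Bounding the \emph{width}, the number
of variables in a constraint, yields a polynomial-time test called
\emph{judge-consistency}.

The two directions of flow play different roles in that work. The
completeness proof makes one journey from the leaves to the root, but it
may use large width. The simulation of Q-resolution and the consistency
algorithm go back and forth, and the bound given for the number of
iterations of the algorithm grows with the sentence. It is natural to ask
whether one can have the advantages of both: bounded width, and a bounded
number of journeys.

One positive case follows from classical results. If the structure has a
near-unanimity polymorphism, then each definable relation is determined by
its projections of bounded arity~\cite{BakerPixley,JCC}, so little is lost
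by sending only narrow constraints upward; Chen and Dalmau~\cite{CD05}
applied consistency methods to the QCSP over such structures. Beyond this
case, a subformula can define a relation of which its narrow consequences
reveal nothing, until further information reaches it from elsewhere.

\paragraph{\bf Contributions.}
We define a \emph{pass} of a proof to be a phase of downward movement
followed by a phase of upward movement. Reasoning that stays at one node
is not restricted. Our main theorem (Theorem~\ref{thm:main}) identifies
the finite structures with constants over which proofs of bounded width
can be replaced by proofs having both bounded width and boundedly many
passes. They are exactly the \emph{join semidistributive} structures,
which, informally, are those that can simulate neither Horn clauses nor
linear equations.

The lower bound (Section~\ref{sect:lower}) applies to every structure with
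constants that is outside this class. It shows that saving even one pass
can raise the width from a constant to $\Omega(\sqrt{n/r})$, where $n$ is
the number of atoms and $r$ is the number of passes; when Horn clauses can
be simulated, the bound is $\Omega(n/r)$. We also show that, for dual Horn
clauses, the same happens on prenex sentences, and that no single number
of passes serves all join semidistributive structures.

The upper bound (Section~\ref{sect:upper}) shows that there are no further
obstructions. It holds for each width, for arbitrary quantifier
alternation, and for all derivable judgements, on true instances as well
as false ones. Its source is an algebraic result
(Theorem~\ref{thm:key}) that may be of separate interest: over a join
semidistributive structure, inferences that are invisible to projections
of bounded arity cannot feed one another in a cycle. The bounds on width
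and passes that we obtain are large, and we have not tried to optimize
them.

Earlier work measures other resources. The width needed to express a
quantified sentence is studied in~\cite{CD16,ChenMengel,CMT}. Barto and
Kozik~\cite{BartoKozik} determined the structures whose unquantified
problem is solved in bounded width, with no limit on iteration, and
Barto~\cite{Barto} showed that the resulting hierarchy collapses; we use
their theorem for the reasoning within a node. Berkholz~\cite{Berkholz}
proved tight bounds on the depth of propagation at a fixed width when the
structure is part of the input. Here the structure is fixed, and the width
may be raised to any constant. The class of structures that we arrive at
appears in the work of Larose and Tesson~\cite{LaroseTesson} as the
candidate boundary for definability in linear Datalog; we use no result on
that question.

\section{Preliminaries}

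We write $[n]$ for $\{1,\ldots,n\}$, and $f\res V$ for the restriction of
a map $f$ to $V$; sets of maps are restricted elementwise. When $R$ is a
subset of a product, $\cl_k(R)$ denotes the set of all tuples $t$ of the
product such that $t\res I\in R\res I$ for each set $I$ of at most $k$
coordinates.

\paragraph{\bf Judgement proofs.}
We recall the definitions of~\cite{Chen}. A structure $\relb$ has finitely
many relations and finitely many sorts $B_s$, each finite and non-empty.
It \emph{has constants} if each one-element subset of each sort is one of
its relations. For a set $V$ of variables, $B^V$ is the set of
sort-respecting assignments to $V$. A \emph{QCSP instance} is a pair
$(\phi,\relb)$, where $\phi$ is a sentence built from atoms by non-empty
conjunctions and the two quantifiers. The nodes of the tree of $\phi$ are
its \emph{locations}; $\phi(i)$ is the subformula at $i$, and $X_i$ is its
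set of free variables.

A \emph{judgement} is a triple $(i,V,F)$ with $V\subseteq X_i$ and
$F\subseteq B^V$. Its \emph{width} is $|V|$, and an assignment $t$
\emph{satisfies} it if $t\res V\in F$. A \emph{proof} is a sequence of
judgements, each obtained by one of these rules.
\begin{itemize}
\item (atom) If $\phi(i)$ is an atom, derive $(i,X_i,F)$, where $F$ is the
set of its satisfying assignments.
\item (projection) From $(i,V,F)$ derive $(i,V',F\res V')$, for
$V'\subseteq V$.
\item (join) From $(i,V_1,F_1)$ and $(i,V_2,F_2)$ derive
$(i,V_1\cup V_2,F)$, where $F$ contains the assignments satisfying both.
\item (upward flow), (downward flow) If $j$ is a child of $i$ and
$V\subseteq X_i\cap X_j$, derive $(i,V,F)$ from $(j,V,F)$, or $(j,V,F)$
from $(i,V,F)$, respectively.
\item ($\forall$-elimination) If $j$ is the child of $i$,
$\phi(i)=\forall y\,\phi(j)$ and $y\in V$, from $(j,V,F)$ derive
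$(i,V\setminus\{y\},\epsilon_yF)$. Here $f\in\epsilon_yF$ if each
extension $f[y\to b]$ is in $F$.
\end{itemize}
A proof \emph{has width $k$} if all of its judgements have width at most
$k$. It is a \emph{refutation} if one of them has $F=\emptyset$.

An \emph{$\ell$-constraint system} consists of non-empty sets
$P[i,V]\subseteq B^V$, for $V\subseteq X_i$ with $|V|\le\ell$, such that
the following hold whenever the sets involved are defined. At an atom,
$P[i,X_i]$ contains only satisfying assignments. For $V'\subseteq V$, we
have $P[i,V']=P[i,V]\res V'$. For a child $j$ of $i$, we have
$P[i,V]=P[j,V]$, and also
$P[i,V\setminus\{y\}]\subseteq\epsilon_yP[j,V]$ if
$\phi(i)=\forall y\,\phi(j)$ and $y\in V$.

\begin{fact}[{\cite[Appendix C]{Chen}}]\label{fact:system}
If $P$ is an $\ell$-constraint system and $(i,V,F)$ occurs in a proof of
width $\ell$, then $P[i,V]\subseteq F$.
\end{fact}

\paragraph{\bf Algebra.}
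Let $\relb$ have constants. A \emph{polymorphism} is a family of
operations $B_s^n\to B_s$, one for each sort, that preserves the relations
of $\relb$. The polymorphisms make each sort an idempotent algebra. By an
\emph{algebra} we mean a finite member of the variety generated by the
sorts, or the empty set. We write $U\le D$ when $U$ is a subuniverse of
$D$, possibly empty. Singletons are subuniverses, and so is every relation
defined from subuniverses by conjunction and existential quantification.
In particular, $F\le B^V$ for each derivable $(i,V,F)$. Conversely, each
non-empty subuniverse of a product of sorts can be defined in this way
from the relations of $\relb$ and equality~\cite{Geiger}.

We call $\relb$ \emph{join semidistributive} if the congruence lattice of
each algebra satisfies
$\alpha\vee\beta=\alpha\vee\gamma\Rightarrow
\alpha\vee\beta=\alpha\vee(\beta\wedge\gamma)$; equivalently, the variety
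omits the types $\mathbf 1$, $\mathbf 2$ and $\mathbf 5$
\cite[Theorem 9.11]{HM}. We use this property only through the next three
facts. A \emph{semilattice obstruction} is an algebra $Q=\{0,1\}$ such
that the graph of $\vee$ is a subuniverse of $Q^3$. An \emph{affine
obstruction} is an algebra $Q=\mathbb Z_p^d$, with $p$ prime and $d\ge1$,
such that the graph of $+$ is a subuniverse of $Q^3$.

\begin{fact}[\cite{Valeriote,Szendrei}; see \cite{LaroseTesson}]
\label{fact:obstruction}
If $\relb$ is join semidistributive, then no algebra is an obstruction.
Otherwise, some obstruction is a homomorphic image of a subuniverse of a
sort.
\end{fact}

\begin{fact}[\cite{MM}; {\cite[Lemma 4.5]{Zhuk}}]\label{fact:wnu}
If $\relb$ is join semidistributive, then for each $n\ge3$ it has an
$n$-ary polymorphism $\omega_n$ such that
$\omega_n(x,\ldots,x,y,x,\ldots,x)$ does not depend on the position of
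$y$.
\end{fact}

\begin{fact}[\cite{BartoKozik,Barto}]\label{fact:bw}
Let $\relb$ be join semidistributive, let $X$ be a finite set of
variables, and let $\kappa\ge3$. Suppose that non-empty $P[Z]\le B^Z$ are
given for all $Z\subseteq X$ with $|Z|\le\kappa$, and that
$P[Z']=P[Z]\res Z'$ whenever $Z'\subseteq Z$. Then some $t\in B^X$ has
$t\res Z\in P[Z]$ for all these $Z$.
\end{fact}

These results are usually stated for one sort, and we apply them to the
product of the sorts. In Fact~\ref{fact:obstruction}, this gives an
obstruction $Q$ having no proper subuniverse with two or more elements,
and one passes to a single sort as follows. If $C\le D\times D'$ maps onto
$Q$, then either the map is constant on each fibre over $D$, or some fibre
maps onto $Q$. In both cases one factor can be dropped.

\section{Passes}

\begin{definition}
A proof \emph{has $r$ passes} if it is a concatenation
$\pi_1\pi_1'\cdots\pi_r\pi_r'$ of possibly empty segments, where the
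segments $\pi_h$ use neither (upward flow) nor ($\forall$-elimination),
and the segments $\pi'_h$ do not use (downward flow). We call
$\pi_h\pi'_h$ the $h$th pass.
\end{definition}

A proof without (downward flow) has one pass. Thus, by the completeness
proof of~\cite{Chen}, each false instance has a refutation with one pass.
The notion becomes restrictive when the width is bounded as well.

\begin{theorem}\label{thm:main}
Let $\relb$ be a finite structure with constants. The following are
equivalent.
\begin{enumerate}
\item $\relb$ is join semidistributive.
\item For each $\ell$ there are $k$ and $r$ such that, on every QCSP
instance $(\phi,\relb)$, if $(i,V,F)$ occurs in a proof of width $\ell$,
then some $(i,V,F')$ with $F'\subseteq F$ occurs in a proof of width $k$
with $r$ passes.
\item For each $\ell$ there are $k$ and $r$ such that every QCSP instance
$(\phi,\relb)$ with a refutation of width $\ell$ has a refutation of width
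$k$ with $r$ passes.
\end{enumerate}
\end{theorem}

Clearly (2) implies (3). Theorem~\ref{thm:lower} shows that (3) implies
(1), and Section~\ref{sect:upper} shows that (1) implies (2). We do not
classify structures without constants, although (2) holds for such a
structure whenever its expansion by constants is join semidistributive.

\section{Lower bounds}\label{sect:lower}

\begin{theorem}\label{thm:lower}
Let $\relb$ be a finite structure with constants that is not join
semidistributive. There is a constant $\ell$ such that, for all
$k,r\ge1$, some sentence with $O(k^2r)$ atoms has a refutation over
$\relb$ of width $\ell$ with $r+1$ passes, and none of width $k$ with $r$
passes. If the obstruction given by Fact~\ref{fact:obstruction} is a
semilattice obstruction, then $O(kr)$ atoms suffice.
\end{theorem}

The sentence has two halves, which take turns in showing that a layer of
variables is zero. Neither half can say anything narrow about a layer
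before it has been told about the preceding one.

\begin{proof}
Let $q:C\to Q$ be a homomorphism onto an obstruction, with $C\le B_s$.
Write $*$ for the operation $\vee$ or $+$ of $Q$, write $0$ for its
neutral element, and let $1$ be another element. The relations
$q^{-1}(0)$, $q^{-1}(1)$ and
$\{(a,b,c)\in C^3 \mid q(a)*q(b)=q(c)\}$ are subuniverses, so we can fix
definitions of them over $\relb$. None of them forces two coordinates to
be equal, so equality can be eliminated from the definitions. Below, all
variables take values in $C$, and conditions refer to the images of these
values under $q$.

\emph{The sentence.}
Call a relation \emph{$k$-free} if all its projections to at most $k$
coordinates are full. We need a $k$-free relation $\Gamma(\bar x,\bar y)$
between $N$-tuples such that $\Gamma(\bar0,\bar y)$ holds exactly for
$\bar y=\bar0$. In the semilattice case, let $N=k+1$, and let $\Gamma$ say
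that $y_a\le x_1\vee\cdots\vee x_N$ for each $a$. This takes $O(k)$ atoms,
since $y\le z$ means $y\vee z=z$.

In the affine case, let $N=8k$ and let $\Gamma$ say that
$\bar y=A\bar x$. Here $A$ is a matrix over $\mathbb Z_p$ such that any
$k$ of the $2N$ linear forms $x_a$, $(A\bar x)_a$ are independent. A
random matrix has this property with positive probability: there are at
most $\binom{2N}{k}p^k<p^{7k}$ candidate dependences, and each holds with
probability at most $p^{-N}$. Using variables for partial sums, $\Gamma$
takes $O(k^2)$ atoms.

Take disjoint $N$-tuples of variables $L_1,\ldots,L_r$. Let $\gamma_1$ say
that $L_1=\bar0$, let $\gamma_h$ be $\Gamma(L_{h-1},L_h)$ for
$2\le h\le r$, and let $\gamma_{r+1}$ say that the entries of $L_r$
combine under $*$ to give $1$. The last condition is also $k$-free. Let
$\psi_0$ and $\psi_1$ express the conjunction of the $\gamma_h$ with $h$
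even and odd, respectively. Each is written as a block of existential
quantifiers followed by one conjunction of atoms. Set
\[ \phi=\exists L_1\ldots\exists L_r\,(\psi_0\wedge\psi_1). \]

\emph{The refutation.}
In pass $h$, move the unary judgements stating $L_{h-1}=\bar0$ (if $h>1$)
down to the conjunction containing $\gamma_h$. There, propagate zeros
through the copies of the three fixed definitions, one copy at a time;
this takes constant width. For $h\le r$ we obtain unary judgements stating
$L_h=\bar0$, and we move them up to $\psi_0\wedge\psi_1$. For $h=r+1$ we
obtain an empty judgement.

\emph{The lower bound.}
For $0\le h\le r$, let $Z_h$ be the set of assignments of elements of $C$
to the layers under which $L_1,\ldots,L_h$ are zero. If $R$ is the
relation defined by $\psi_0$ or by $\psi_1$, then
\begin{equation}\label{eq:chain}
Z_h\subseteq\cl_k(R\cap Z_{h-1})\qquad(1\le h\le r).
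\end{equation}
Indeed, take $t\in Z_h$ and a set of at most $k$ variables. The conditions
$\gamma_g$ making up $R$ concern disjoint layers. Those with $g\le h$ are
satisfied by $t$. Those with $g>h$ are $k$-free and concern only the
layers $L_h,\ldots,L_r$. So we can satisfy them by changing $t$ outside
the given variables, while staying in $Z_{h-1}$.

Call a location \emph{outer} if it is not within $\psi_0$ or $\psi_1$. We
claim that, in a proof of width $k$, each judgement of the first $h\le r$
passes has the following property.
\begin{itemize}
\item If its location is outer, it is satisfied by all of $Z_h$.
\item If its location is within $\psi_e$, it is satisfied by each
assignment that satisfies the atoms of $\psi_e$ and extends a member of
$Z_{h-1}$.
\end{itemize}
We argue by induction along the proof. As the sets $Z_h$ decrease, only
flow into or out of a formula $\psi_e$ needs attention. Flow into $\psi_e$
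occurs in a segment $\pi_h$. Nothing enters the outer locations during
this segment, so all outer judgements are still satisfied by $Z_{h-1}$,
as required. A judgement flowing out of $\psi_e$ in $\pi_h'$ has width at
most $k$ and is satisfied by $R\cap Z_{h-1}$, hence by $Z_h$, because of
\eqref{eq:chain}. This proves the claim. The set $Z_r$ is non-empty, and
by \eqref{eq:chain} so are both sets $R\cap Z_{r-1}$. Hence no judgement
in the first $r$ passes is empty.
\end{proof}

These sentences use scopes to hide information. In a prenex sentence,
universal variables can do the same job.

\begin{theorem}\label{thm:prenex}
Let $\relb$ have universe $\{0,1\}$, constants, and the ternary relation
$z'\le z\vee x$. For all $k,r\ge1$, some prenex
$\exists^*\forall^*\exists^*$ sentence with $O(kr)$ atoms has a refutation
over $\relb$ of width $3$ with $r+1$ passes, and none of width $k$ with
$r$ passes.
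\end{theorem}

\begin{proof}
Let $N=k+1$. The sentence is $\exists\bar x\,\forall\bar y\,\psi$, where
$\psi$ existentially quantifies the variables $z_{h,a}$ in the conjunction
of the following atoms, for $a\in[N]$:
\begin{align*}
&x_{0,a}=0,\qquad z_{r+1,N}=1,\\
&z_{h,0}=0,\qquad z_{h,a}\le z_{h,a-1}\vee x_{h-1,a} &&(h\in[r+1]),\\
&x_{h,a}\le z_{h,N}\vee y_{h,a} &&(h\in[r]).
\end{align*}
In pass $h\le r$ we derive $z_{h,N}=0$ and $x_{h,a}\le y_{h,a}$, and then
$x_{h,a}=0$ by ($\forall$-elimination). Pass $r+1$ yields an empty
judgement.

Let $R$ be defined by $\psi$, and let $Z_h$ contain the assignments to
$\bar x,\bar y$ with $x_{g,a}=0$ for all $g\le h$ and all $a$. Given
$t\in Z_h$ and at most $k$ variables, choose $a$ that is not the second
index of any of them. Setting $y_{h,a}$ and $x_{h,a},\ldots,x_{r,a}$ to
$1$ turns $t$ into a member of $R\cap Z_{h-1}$. So \eqref{eq:chain} holds.
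The previous induction now applies, the outer locations being those above
$\psi$. The rule ($\forall$-elimination) preserves satisfaction by $Z_h$,
since $Z_h$ places no condition on $\bar y$.
\end{proof}

Next we show that, in Theorem~\ref{thm:main}, the number $r$ must depend
on the structure.

\begin{theorem}\label{thm:hierarchy}
For each $r\ge1$ there is a finite join semidistributive structure
$\relb_r$ with constants such that, for every $k$, some sentence has a
refutation over $\relb_r$ of width $3$ with $r+1$ passes, and none of
width $k$ with $r$ passes.
\end{theorem}

\begin{proof}
The sorts are $1,\ldots,r+1$, each with universe $\{0,1\}$. Besides the
constants, there is for each $s\le r$ the relation $z'\le z\vee x$, where
$x$ has sort $s$ and $z,z'$ have sort $s+1$. Use the semilattice
construction of Theorem~\ref{thm:lower}, giving $L_h$ the sort $h$. We
express $\Gamma(\bar x,\bar y)$ by the atoms $z_0=0$,
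$z_a\le z_{a-1}\vee x_a$ and $y_a\le z_N\vee x_1$, for $a\in[N]$. We
express $\gamma_{r+1}$ by such a chain ending in $z_N=1$. The bounds on
refutations follow as before.

For each $s$, consider the operation that is $x\vee y\vee z$ on the sorts
below $s$, is $x\vee(y\wedge z)$ on sort $s$, and is $x$ on the sorts
above $s$. It is monotone, and whenever it returns $0$ on a sort, its
arguments are $0$ in all positions on which it depends on the next sort.
It is therefore a polymorphism. The operations of a two-element
obstruction are joins, meets or affine functions, and $x\vee(y\wedge z)$
is none of these. By Fact~\ref{fact:obstruction}, $\relb_r$ is join
semidistributive.
\end{proof}

\section{Bounding the number of passes}\label{sect:upper}

\emph{In this section and in the appendix, $\relb$ is a finite join
semidistributive structure with constants.}

\subsection{Opaque gates}

A \emph{pair} $(U,D)$ consists of an algebra $D$ and a subuniverse $U$. It
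represents the discovery that a value known to lie in $D$ must lie in $U$.
For $G\le D_1\times\cdots\times D_n\times D$, we write
$G^{-1}(d)=\{t\mid(t,d)\in G\}$, and we write $G[V_1,\ldots,V_n]$ for the
set of all $d$ such that $G^{-1}(d)$ meets $V_1\times\cdots\times V_n$.

\begin{definition}
A \emph{gate} with inputs $(U_1,D_1),\ldots,(U_n,D_n)$, where $n\ge0$, and
output $(U,D)$ is a subuniverse $G\le D_1\times\cdots\times D_n\times D$
such that $G[U_1,\ldots,U_n]=U$ and $G[D_1,\ldots,D_n]=D$. It is
\emph{$K$-opaque} if $\cl_K(G^{-1}(d))$ meets
$U_1\times\cdots\times U_n$ for every $d\in D$.
\end{definition}

A $K$-opaque gate is also $K'$-opaque for each $K'\le K$.

\begin{example}
Over a two-element semilattice, the relation
$y\le x_1\vee\cdots\vee x_{K+1}$ would be a $K$-opaque gate whose inputs
and output are all $(\{0\},\{0,1\})$. Its output can serve as an input to
another copy of it, which is what Section~\ref{sect:lower} exploits.
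\end{example}

Over a join semidistributive structure, there is nothing of this kind.

\begin{theorem}\label{thm:key}
Let $(U,D)$ be a pair with $\emptyset\ne U\ne D$. There is a $K$ such that
no $K$-opaque gate has all of its inputs and its output equal to $(U,D)$.
\end{theorem}

We prove this in Appendix~\ref{sect:key}. Gates can be \emph{composed}:
if the output of $G_a$ is the $a$th input of $G$, for each $a$, we
identify the corresponding coordinates and quantify them existentially.

\begin{lemma}\label{lemma:compose}
The composition is a gate. It is $K$-opaque if $G$ is $K$-opaque, or if
all the $G_a$ are.
\end{lemma}

\begin{proof}
The first claim is immediate. Fix an output value $d$. If $G$ is
$K$-opaque, take $t\in\cl_K(G^{-1}(d))\cap\prod_aU_a$, and for each $a$
take a tuple in $G_a^{-1}(t_a)$ whose entries lie in the first components
of the inputs of $G_a$. The concatenation of these tuples is a witness.
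Indeed, any $K$ of its coordinates belong to at most $K$ of the gates
$G_a$; some $s\in G^{-1}(d)$ agrees with $t$ at those indices $a$; and for
the other indices, $G_a^{-1}(s_a)$ is non-empty. If all the $G_a$ are
$K$-opaque, take any $s\in G^{-1}(d)$ and concatenate witnesses for the
values $s_a$.
\end{proof}

\subsection{Ranks}

Fix $\ell\ge1$. Let $\PP$ be the finite set of pairs $(U,D)$ such that
$U\neq\emptyset$ and $D$ is a subuniverse of a product of at most $\ell$
sorts; we identify $B^I$, for $|I|\le\ell$, with such a product. Let $M$
be the largest size of such a product, and let $H=|\PP|$. Choose $K\ge1$
that works in Theorem~\ref{thm:key} for each pair $(U,D)$ with $U\ne D$
that is the componentwise product of a subset of $\PP$. Set $c=M\ell K$.

Let $\E_0$ be the class of all pairs, and let $\E_{h+1}$ be the class of
outputs of $K$-opaque gates whose inputs lie in $\E_h\cap\PP$. These
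classes decrease, and each contains all pairs $(D,D)$. By
Lemma~\ref{lemma:compose}, a gate with inputs in $\E_h$ has its output in
$\E_h$. We write $U\sq_hD$ if there is a chain of subuniverses
$U=D_0\subseteq\cdots\subseteq D_n=D$ with each $(D_{a-1},D_a)$ in $\E_h$.
This relation is transitive.

\begin{lemma}\label{lemma:top}
If $|I|\le\ell$ and $\emptyset\ne U\sq_HD\le B^I$, then $U=D$.
\end{lemma}

\begin{proof}
For some $h\le H$ we have $\E_h\cap\PP=\E_{h+1}\cap\PP$. Let $(U^*,D^*)$
be the product of the pairs in this set. There is a gate from the product
to each factor, a $K$-opaque gate from the factors to each factor, and a
gate from the factors to the product. By Lemma~\ref{lemma:compose} and the
choice of $K$, we get $U^*=D^*$. So each pair in $\E_h\cap\PP$ has equal
components, and this set contains each step of the chain from $U$ to $D$.
\end{proof}

\begin{lemma}\label{lemma:monotone}
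Let $R$ be defined from subuniverses $D_1,\ldots,D_n$ by conjunction and
existential quantification. Let $R'$ be the result of replacing each $D_a$
by some $U_a\sq_hD_a$. Then $R'\sq_hR$.
\end{lemma}

\begin{proof}
By transitivity, it suffices to replace one occurrence of a relation $D$
by $U$, where $(U,D)\in\E_h$. For each way of satisfying the original
definition, record the tuple at this occurrence and the tuple of values of
the free variables. The resulting relation is a gate from $(U,D)$ to
$(R',R)$.
\end{proof}

In particular, $\sq_h$ is preserved by intersecting, projecting, fixing a
coordinate, and applying $\cl_k$. The next lemma is where the rank
increases. Suppose that a set $P$ is compatible with the narrow
consequences of $R$, and that $R$ is then restricted by information which
$P$ already respects. The lemma says that the adjustment required of $P$
has higher rank than that information.

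\begin{lemma}\label{lemma:gain}
Let $k\ge c$, and let $P,R\le B^Y$ satisfy $P\subseteq\cl_k(R)$. Suppose
that, for each $I\subseteq Y$ with $|I|\le\ell$, we have
\[ \emptyset\ne U_I\sq_hD_I\le B^I,\qquad P\res I\subseteq U_I,\qquad
   R\res I\subseteq D_I. \]
Let $R'=\{s\in R\mid s\res I\in U_I\text{ for all }I\}$. Then there is
$P'\sq_{h+1}P$ such that
\[ P\cap\cl_k(R')\subseteq P'\subseteq\cl_{k-c}(R'). \]
\end{lemma}

\begin{proof}
Choose chains $D_I=D_I^0\supseteq\cdots\supseteq D_I^M=U_I$ whose steps
are in $\E_h$, repeating terms as needed. The steps are also in $\PP$. Put
$k_a=k-a\ell K$ and
\[ R^a=\{s\in R\mid s\res I\in D_I^a\text{ for all }I\},\qquad
   P^0=P,\qquad P^{a+1}=P^a\cap\cl_{k_{a+1}}(R^{a+1}). \]
Then $P^a\subseteq\cl_{k_a}(R^a)$ for each $a$, and $P'=P^M$ satisfies the
two inclusions. It remains to prove that $P^{a+1}\sq_{h+1}P^a$.

For $Z\subseteq Y$ with $|Z|\le k_{a+1}$, the relation
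\[ G=\{((s\res I)_I,\;s\res Z)\mid s\in R^a,\ s\res Z\in P^a\res Z\} \]
is a gate with inputs $(D_I^{a+1},D_I^a)$ and output
$((P^a\res Z)\cap(R^{a+1}\res Z),\;P^a\res Z)$. Consider an output value
$t\res Z$, with $t\in P^a$. Each $t\res I$ lies in
$U_I\subseteq D_I^{a+1}$. The set $Z$ together with any $K$ of the sets
$I$ covers at most $k_a$ variables, and on those variables $t$ agrees with
a member of $R^a$. Hence $G$ is $K$-opaque, and its output is in
$\E_{h+1}$. Now $P^{a+1}$ arises from $P^a$ by requiring each restriction
$t\res Z$ to lie in the first component of this output rather than the
second. So Lemma~\ref{lemma:monotone} applies.
\end{proof}

\subsection{Propagation on the formula tree}

Fix an instance $(\phi,\relb)$, and set $k^*=\ell+Hc$. When $j$ is a child
of $i$, put $Y_j=X_i\cap X_j$. A \emph{link at $j$} is one of the
following maps $e$, which take $R\le B^{X_j}$ to a subuniverse of
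$B^{Y_j}$. If $\phi(i)=\forall y\,\phi(j)$ and $y\in X_j$, there is a link
$e(R)=\{f\mid f[y\to b]\in R\}$ for each value $b$ of $y$. Otherwise,
there is the single link $e(R)=R\res Y_j$.

A \emph{state} is a family $S$ of subuniverses $S_i\le B^{X_i}$. We use
two operations on states.
\begin{itemize}
\item $\mathsf{Up}$ works from the leaves to the root. It keeps those
$t\in S_i$ such that $t\res Y_j\in\cl_{k^*}(e(S_j))$ for each child $j$
and each link $e$ at $j$.
\item $\mathsf{Down}$ works from the root to the leaves. It keeps those
$t\in S_j$ such that $t\res Y_j\in\cl_\ell(S_i\res Y_j)$, where $i$ is the
parent of $j$.
\end{itemize}
Each step uses the sets as already updated. In the initial state, $S_i$ is
the set of satisfying assignments if $\phi(i)$ is an atom, and is
$B^{X_i}$ otherwise. Let $S^0$ be the result of applying $\mathsf{Up}$ to
this state, and let $S^{h+1}=\mathsf{Up}(\mathsf{Down}(S^h))$. Let
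$\kappa$ be the maximum of $3$, $k^*+1$, and the arities of the relations
of $\relb$.

\begin{lemma}\label{lemma:simulate}
There is a proof of width $2\kappa$ with $H+1$ passes that contains, for
each $i$ and each $V\subseteq X_i$ with $|V|\le\kappa$, a judgement
$(i,V,F)$ with $F\subseteq S^H_i\res V$.
\end{lemma}

\begin{proof}
Suppose that we have derived at $i$ a non-empty family of judgements of
width at most $\kappa$ whose variable sets cover $X_i$. Let
$T\subseteq B^{X_i}$ be the set of assignments that satisfy all of them.
Close the family under (join) and (projection) within width $2\kappa$. On
each $Z\subseteq X_i$ with $|Z|\le2\kappa$ there is then a least derived
set $P[Z]$, and $P[Z']=P[Z]\res Z'$ for $Z'\subseteq Z$. If $|V|\le\kappa$
and $f\in P[V]$, then Fact~\ref{fact:bw} applies to the sets
\[ \{g\res Z\mid g\in P[Z\cup V],\ g\res V=f\}\qquad(|Z|\le\kappa) \]
and gives an extension of $f$ in $T$. Thus $P[V]\subseteq T\res V$, and no
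flow has been used.

We now follow the operations on states. Once a location $i$ has been
visited, we maintain such a family with $T\subseteq S_i$, and we take the
above closure after each update. At a leaf we start with (atom). For a
step of $\mathsf{Up}$, we move up from each child $j$ its least judgements
on the sets $V\subseteq Y_j$ with $|V|\le k^*$. If
$\phi(i)=\forall y\,\phi(j)$ and $y\in X_j$, we instead apply
($\forall$-elimination) to the least judgement on $V\cup\{y\}$. In both
cases the result is contained in $e(S_j)\res V$ for each link $e$, and
these sets $V$ cover $X_i$. For a step of $\mathsf{Down}$, we move down
the least judgements on the sets $V\subseteq Y_j$ with $|V|\le\ell$.
\end{proof}

\begin{lemma}\label{lemma:invariant}
Suppose that all sets $S_i^H$ are non-empty. For each $h\le H$ there is a
state $R$ such that, for each location $i$ and each child $j$ of $i$:
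\begin{enumerate}
\item[(a)] $S_i^h\subseteq R_i\subseteq S_i^0$;
\item[(b)] $R_i\res Y_j\subseteq\cl_{k^*-hc}(e(R_j))$ for each link $e$ at
$j$;
\item[(c)] $R_i\res I\sq_hR_j\res I$ for each $I\subseteq Y_j$ with
$|I|\le\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $h=0$ take $R=S^0$; here (c) follows from (b), as $\sq_0$ is inclusion
of subuniverses. Suppose that $R$ is given for some $h<H$, and put
$k=k^*-hc$.

Let $R'=\mathsf{Down}(R)$. Each $R'_i$ contains $S_i^{h+1}$, and so is
non-empty. We claim that $R'_i\sq_hR_i$ for all $i$. At the root the two
sets are equal. If the claim holds at $i$, then
Lemma~\ref{lemma:monotone} and (c) give
\begin{equation}\label{eq:down}
R'_i\res I\sq_hR_j\res I\qquad(I\subseteq Y_j,\ |I|\le\ell).
\end{equation}
Since $R'_j=\{t\in R_j\mid t\res I\in R'_i\res I\text{ for all }I\}$, the
same lemma gives the claim at $j$.

For each link $e$ at $j$, apply Lemma~\ref{lemma:gain} to
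$P=R'_i\res Y_j$ and the relation $e(R_j)$, with $U_I=R'_i\res I$ and
$D_I=R_j\res I$. Its hypotheses hold by (b) and \eqref{eq:down}, and the
restricted relation in its statement is $e(R'_j)$. We obtain
$P_e\sq_{h+1}R'_i\res Y_j$ with
\begin{equation}\label{eq:sandwich}
(R'_i\res Y_j)\cap\cl_k(e(R'_j))\subseteq P_e\subseteq\cl_{k-c}(e(R'_j)).
\end{equation}
Working from the leaves to the root, define
\[ R''_i=\{t\in R'_i\mid t\res Y_j\in P_e\cap\cl_{k-c}(e(R''_j))
   \text{ for all children $j$ and links $e$ at $j$}\}. \]
We show that $R''$ works for $h+1$. Property (b) holds by definition.
Property (a) follows by induction from the leaves. Indeed, if
$t\in S_i^{h+1}$, then $t\in R'_i$ and
$t\res Y_j\in\cl_{k^*}(e(S_j^{h+1}))\subseteq\cl_k(e(R''_j))$, so
\eqref{eq:sandwich} gives $t\in R''_i$.

For (c), we first show that $R''_i\sq_{h+1}R'_i$, again from the leaves.
If this holds at a child $j$, then by Lemma~\ref{lemma:monotone} and
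\eqref{eq:sandwich},
\[ P_e\cap\cl_{k-c}(e(R''_j))\ \sq_{h+1}\ P_e\cap\cl_{k-c}(e(R'_j))
   \ =\ P_e\ \sq_{h+1}\ R'_i\res Y_j, \]
and one more use of that lemma gives it at $i$. Consequently
$R''_i\res I\sq_{h+1}R'_i\res I$. As $k-c\ge\ell$, we also have
\[ R''_i\res I\subseteq R''_j\res I\subseteq R'_j\res I
   \subseteq R'_i\res I. \]
Intersecting both sides of $R''_i\res I\sq_{h+1}R'_i\res I$ with
$R''_j\res I$ therefore yields (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (1) implies (2)]
We take $k=2\kappa$ and $r=H+2$, which depend only on $\relb$ and $\ell$.
Consider the proof given by Lemma~\ref{lemma:simulate}. If some $S_i^H$ is
empty, then so is the set at the root, since the last operation was
$\mathsf{Up}$. The proof then contains an empty judgement of width $0$ at
the root. One further pass moves it to every location, where (join) gives
$(i,V,\emptyset)$ for all $V$ with $|V|\le\ell$.

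Otherwise, take $R$ from Lemma~\ref{lemma:invariant} with $h=H$, and set
$P[i,V]=R_i\res V$. This is an $\ell$-constraint system. Non-emptiness and
the condition on atoms follow from (a), the condition on universal
quantifiers follows from (b), and agreement between parent and child
follows from (c) and Lemma~\ref{lemma:top}. If $(i,V,F)$ occurs in a proof
of width $\ell$, then Fact~\ref{fact:system} gives
$S_i^H\res V\subseteq P[i,V]\subseteq F$. So the proof of
Lemma~\ref{lemma:simulate} contains a judgement $(i,V,F')$ with
$F'\subseteq F$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:key}}\label{sect:key}

Define a \emph{fork} to consist of an algebra $D$, a subuniverse $V$,
elements $u\in V$ and $b\in D\setminus V$, and a relation $T\le D^3$ such
that
\[ T[V,V]\subseteq V\qquad\text{and}\qquad
   (u,u,u),\ (u,b,b),\ (b,u,b)\in T. \]
Lemma~\ref{lemma:fork} turns a counterexample to the theorem into a fork,
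and Lemma~\ref{lemma:nofork} shows that there are no forks. We begin with
a tool. Its induction on sets of coordinates is patterned on that of Baker
and Pixley~\cite{BakerPixley}.

\begin{lemma}\label{lemma:repair}
For each algebra $D$ and each $m\ge1$ there is a $K$ with the following
property. Let $U\le D$ and $R\le D^n$. Let $f_1,\ldots,f_n:D^m\to D$ be
operations such that $f=(f_1,\ldots,f_n)$, acting coordinatewise,
preserves $R$. Assume that $f_x(y,\ldots,y,z,y,\ldots,y)\in U$ for all
$x\in[n]$, $y\in U$, $z\in D$ and all positions of $z$. If $\cl_K(R)$
meets $U^n$, then so does $R$.
\end{lemma}

\begin{proof}
There are finitely many binary operations on $D$. So there are $a\ge3$ and
$a'\ge am$ such that $\omega_a(y,x,\ldots,x)=\omega_{a'}(y,x,\ldots,x)$
on $D$. Let $K=am$.

Choose $t\in\cl_K(R)\cap U^n$ so that the family
$\mathcal J=\{J\mid t\res J\in R\res J\}$ is maximal. Suppose that
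$t\notin R$, and let $J$ be a minimal set outside $\mathcal J$. As
$|J|>K$, we can choose distinct coordinates $x_{g,p}\in J$, for $g\in[a]$
and $p\in[m]$. Choose $t_{g,p}\in R$ agreeing with $t$ on
$J\setminus\{x_{g,p}\}$.

The subuniverse
$P=\{s\mid s\res I\in R\res I\text{ for all }I\in\mathcal J\}$ contains
$R$ and $t$, and is preserved by $f$. Hence $P\cap U^n$ contains
\[ t'=f(t,\ldots,t)\qquad\text{and}\qquad
   s_{g,p}=f(t,\ldots,t,t_{g,p},t,\ldots,t), \]
where $t_{g,p}$ is in position $p$. Also, $R$ contains
$r_g=f(t_{g,1},\ldots,t_{g,m})$. Within $J$, the tuple $s_{g,p}$ can
differ from $t'$ only at $x_{g,p}$. The tuple $r_g$ agrees with $s_{g,p}$
at $x_{g,p}$ for each $p$, and with $t'$ on the rest of $J$.

Apply $\omega_{a'}$ to the $am$ tuples $s_{g,p}$ and to $a'-am$ copies of
$t'$. The result lies in $P\cap U^n$, and on $J$ it agrees with
$\omega_a(r_1,\ldots,r_a)\in R$. This contradicts the maximality of
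$\mathcal J$.
\end{proof}

The relation $G$ in the next proof is a variant of the generated relations
by which Barto and Kazda~\cite{BartoKazda} characterize absorption. What
matters here is its symmetry.

\begin{lemma}\label{lemma:fork}
Let $\emptyset\ne U\ne D$. Suppose that, for each $K$, some $K$-opaque
gate has all of its inputs and its output equal to $(U,D)$. Then there is
a fork.
\end{lemma}

\begin{proof}
Let $\U$ be the set of all $V$ with $U\subseteq V\le D$ such that $(V,D)$
is the output of a gate whose inputs are all $(U,D)$. It contains $U$ and
$D$. It is closed under intersection, since we can conjoin two gates on a
common output. By Lemma~\ref{lemma:compose}, the gate for $V\in\U$ can be
taken to be $K$-opaque, for any $K$.

Call $(V,b)$ \emph{critical} if $b\in D$ and $V$ is maximal among the
members of $\U$ that omit $b$. Such a $(V,b)$ exists, since $U\ne D$.
Write $(V',b')\Rightarrow(V,b)$ if there is $T\le D^3$, symmetric in its
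first two coordinates, such that $T[V',V']=V$ and $(b',u,b)\in T$ for some
$u\in V'$.

\emph{Step 1: for each critical $(V,b)$, there is a critical $(V',b')$
with $(V',b')\Rightarrow(V,b)$.}
Let $\Lambda$ be the set of all $\lambda=(\mu,\nu,y,z)$ with $\mu:V\to U$,
$\nu:D\to D$, $y\in U$ and $z\in D$. Let $m=|\U|^{|\Lambda|}+1$. Let
$G\le D^{[m]\times\Lambda}\times D$ be generated by the following tuples.
\begin{itemize}
\item For each $v\in V$, the tuple with entry $\mu(v)$ at $(i,\lambda)$
and last entry $v$.
\item For each $d\in D$, the tuple with entry $\nu(d)$ at $(i,\lambda)$
and last entry $d$.
\item For each $p\in[m]$, the tuple $\tau_p$ whose entry at $(i,\lambda)$
is $z$ if $i=p$ and is $y$ otherwise, and whose last entry is $b$.
\end{itemize}
The relation $G$ is invariant under permutations of the $m$ blocks
$\{i\}\times\Lambda$.

We claim that $b\notin G[U,\ldots,U]$. Otherwise, some term $\theta$ sends
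the generators to a tuple with last entry $b$ and all other entries in
$U$. Take $K$ from Lemma~\ref{lemma:repair}, and take a $K$-opaque gate
$G'\le D^n\times D$ from copies of $(U,D)$ to $(V,D)$. Choose
$(g_v,v)\in G'$ with $g_v\in U^n$ for each $v\in V$, and choose
$(g'_d,d)\in G'$ for each $d\in D$. The operation
\[ f(s_1,\ldots,s_m)=\theta((g_v)_{v\in V},(g'_d)_{d\in D},
   s_1,\ldots,s_m) \]
preserves $R=G'^{-1}(b)$. Consider the value $f_x(y,\ldots,z,\ldots,y)$,
with $y\in U$ and with $z$ in position $p$. It is the entry of the above
tuple at $(p,(\mu,\nu,y,z))$, where $\mu(v)=g_v(x)$ and $\nu(d)=g'_d(x)$;
so it lies in $U$. By opacity and Lemma~\ref{lemma:repair}, $R$ meets
$U^n$. This gives $b\in V$, a contradiction.

Hence we can choose sets $V_{i,\lambda}\in\U$ that are componentwise
maximal subject to $b\notin G[(V_{i,\lambda})]$. The first two kinds of
generators show that $G[(V_{i,\lambda})]\supseteq V$ and
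$G[D,\ldots,D]=D$. So $G[(V_{i,\lambda})]$ belongs to $\U$, and by
criticality it equals $V$.

By the choice of $m$, two blocks, say the first two, have
$V_{1,\lambda}=V_{2,\lambda}$ for all $\lambda$. For some $\lambda$, the
set $W=V_{1,\lambda}$ differs from $D$, as otherwise $\tau_1$ would put
$b$ in $G[(V_{i,\lambda})]$. Fix this $\lambda$, and let $W^+$ be a
minimal member of $\U$ properly containing $W$. Take the tuples of $G$
whose entries at $(1,\lambda)$ and $(2,\lambda)$ lie in $W^+$ and whose
other input entries lie in the chosen sets. Let $T$ be their projection to
these two coordinates and the last one. Then $T$ is symmetric in its first
two coordinates, and $T[W,W]=V$.

By maximality, there is $(b',u,b)\in T$ with $b'\in W^+\setminus W$ and
$u\in W$. Extend $W$ to a set $V'$ such that $(V',b')$ is critical. The
minimality of $W^+$ gives $V'\cap W^+=W$. So $T[V',V']=V$, which completes
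this step.

\emph{Step 2: closing a cycle.}
The relation $\Rightarrow$ is transitive. Indeed, if $T'$ witnesses
$(V'',b'')\Rightarrow(V',b')$ and $T$ witnesses
$(V',b')\Rightarrow(V,b)$, then a witness for
$(V'',b'')\Rightarrow(V,b)$ is defined by
\[ \exists x'\,\exists y'\in V'\;(T'(x,y,x')\wedge T(x',y',z)). \]
By Step 1 and finiteness, we have $(V,b)\Rightarrow(V,b)$ for some
critical $(V,b)$. Let $T$ and $u$ be witnesses.

\emph{Step 3: obtaining a constant tuple.}
Let $L(x,z)$ hold if $T(x,y,z)$ for some $y\in V$. Then $L[V]=V$ and
$L(b,b)$. Choose $n\ge1$ such that the relational power $E=L^n$ is
transitive, and define $T^*(x,y,z)$ by
\[ \exists x'y'z'\,(E(x,x')\wedge E(y,y')\wedge T(x',y',z')\wedge
   L^{n-1}(z',z)). \]
We have $T^*[V,V]=V$. The set $\{v\in V\mid E(v,u)\}$ is non-empty and is
closed under taking $E$-predecessors in $V$. It therefore has an element
$u^*$ such that, for all $v\in V$, $E(v,u^*)$ implies $E(u^*,v)$. Since
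$E(u^*,u)$, the relation $T^*$ contains $(b,u^*,b)$ and $(u^*,b,b)$.

Since $L[V]=T[V,V]=V$, there are $x',y',z'\in V$ with $T(x',y',z')$ and
$L^{n-1}(z',u^*)$. By the symmetry of $T$, both $E(x',u^*)$ and
$E(y',u^*)$ hold. Hence so do $E(u^*,x')$ and $E(u^*,y')$, and
$(u^*,u^*,u^*)\in T^*$. Thus $D,V,u^*,b,T^*$ form a fork.
\end{proof}

The last lemma is in the spirit of the results of Kearnes and
Kiss~\cite{KearnesKiss} that exclude compatible semilattice operations. We
give a direct proof.

\begin{lemma}\label{lemma:nofork}
There is no fork.
\end{lemma}

\begin{proof}
Take a fork with $|D|$ least, and put $C=D\setminus V$. In any fork on
$D$, the two distinguished elements generate $D$. So $T$ contains
$(u,v,v)$ and $(v,u,v)$ for all $v\in D$.

We first arrange that $(b,b,b)\in T$. Chaining $n-1$ copies of $T$ gives
$T_n\le D^n\times D$ with $T_n[V,\ldots,V]\subseteq V$. This relation
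contains each tuple that has $v$ in one input position and in the last
position, and $u$ elsewhere. Colour each $n\ge3$ by the map
$v\mapsto\omega_n(v,u,\ldots,u)$ on $D$. By Schur's theorem on
monochromatic sums, there are $a,a'\ge3$ such that $a$, $a'$ and $a+a'$
have the same colour, which we write $v\mapsto v^\circ$. Let $T'(x,y,z)$
say that $T_{a+a'}$ holds on $a$ copies of $x$, then $a'$ copies of $y$,
then $z$. We have $T'[V,V]\subseteq V$. Applying $\omega_a$, $\omega_{a'}$
and $\omega_{a+a'}$ to the tuples just described gives
\[ (v^\circ,u,v),\ (u,v^\circ,v),\ (v^\circ,v^\circ,v)\in T'
   \qquad(v\in D). \]
In particular, $v\mapsto v^\circ$ maps $C$ into $C$. Let $v\in C$ be a
periodic point of this map, of period $p$. Follow the output of $T'$ by
$p-1$ copies of the binary relation $T'(x,x,z)$. These copies lead from
$v$ to $v^\circ$ and from $u$ to $u$, and they keep $V$ inside $V$. We
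obtain a fork on $D$ with $b=v^\circ$ whose relation contains $(b,b,b)$.
From now on, $T$ and $b$ refer to this fork.

Let $\rho\le D^2$ be the set of all $(x,y)$ such that $T$ contains
$(x,x,x)$, $(x,y,y)$, $(y,x,y)$ and $(y,y,y)$. It contains $(u,u)$,
$(u,b)$ and $(b,b)$, and so it is reflexive. Each
$(x,y)\in\rho\cap(V\times C)$ gives a fork, so $x$ and $y$ generate $D$. A
reflexive subuniverse of $D^2$ containing such a pair therefore contains
$\{x\}\times D$ and $D\times\{y\}$. Using this twice, we obtain:
\begin{quote}
$(*)$ Each reflexive $\sigma\le\rho$ that meets $V\times C$ contains
$(V\times D)\cup(D\times C)$.
\end{quote}
We claim that some such $\sigma$ is disjoint from $C\times V$. If $\rho$
is, take $\sigma=\rho$. Otherwise, let $(y,x)\in\rho\cap(C\times V)$. By
$(*)$ we have $(x,y)\in\rho$, so $x$ and $y$ generate $D$, and hence
$(y,u)\in\rho$. Thus $T$ contains $(y,u,u)$, $(u,y,u)$ and $(u,u,u)$, and
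$\omega_a$ yields $(y^\circ,y^\circ,u)\in T$. Take
\[ \sigma=\{(z,z')\in\rho\mid(z',z',z)\in T\}. \]
This relation is reflexive and contains $(u,y^\circ)\in V\times C$. It is
disjoint from $C\times V$ because $T[V,V]\subseteq V$.

By $(*)$, we have $\sigma=D^2\setminus(C\times V)$. So
$\sigma\cap\sigma^{-1}$ is a congruence with classes $V$ and $C$, which we
call $0$ and $1$. In the quotient, $\sigma$ becomes the order $\le$, and
$T$ becomes a relation $\bar T$ that contains the graph of $\vee$ and
omits $(0,0,1)$. The graph of $\vee$ is then defined by
$\bar T(x,y,z)\wedge x\le z\wedge y\le z$. The quotient is thus a
semilattice obstruction, contrary to Fact~\ref{fact:obstruction}.
\end{proof}

\end{document}
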